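# What Must the User Know? Online Distribution Learning with Private Labels and Hidden Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Sima, Wu, Milenkovic and Szpankowski showed that a class of $K$ conditional distributions can be learned online from $\epsilon$-locally private labels with KL-risk $\tilde\Theta(\sqrt{KT}/\epsilon)$, however large the number $M$ of labels. Their users tailor the randomizer to the current feature. We ask how much a user has to be told about that feature. We let the learner send a *hint* that has at most $b$ bits and is $\lambda$-differentially private, and we determine the worst-case minimax risk up to absolute constants. For $\epsilon\le1$, once the risk is sublinear, it equals
$$\Theta\Big(\tfrac1\epsilon\sqrt{TM\log(1+K/\beta)}\Big),$$
where $\beta$ is $\min\{b-\log_2M,\lambda\}$ clipped to $[1,M]$. Thus the first $\log_2M$ bits are worthless, and a risk independent of $M$ requires $\Omega(M)$ bits, even for two hypotheses. We also find the rate for non-interactive hints and, at polynomially long horizons, for every $\epsilon>1$. When $e^\epsilon\ge\sqrt M$, hints remain worthless up to $\sqrt M$ bits. As a byproduct, we prove the total variation bound left open by Sima et al.

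## 1 Introduction

In online conditional distribution learning, features $\mathbf x_1,\dots,\mathbf x_T$ arrive one at a time. A learner must estimate the law $f(\mathbf x_t)$ of each label, knowing only that $f$ lies in a class $\mathcal F$ of size $K$. If the labels are observed, a Bayesian mixture has cumulative KL-risk at most $\log K$.

Suppose instead that each label belongs to a user, who releases it under $\epsilon$-local differential privacy (LDP). With $M$ labels and small $\epsilon$, the randomized response scheme of Wu et al. (2023) has risk $\tilde O(M\sqrt{T\log K}/\epsilon)$. Sima et al. (2024) removed the dependence on $M$. They proved an upper bound of $O(\sqrt{KT\log^5(KT)}/\epsilon)$ and a lower bound of $\Omega(\sqrt{KT}/\epsilon)$.

The two mechanisms also differ in what they ask of the user. Randomized response needs only the label. The randomizer of Sima et al. is built from $f_1(\mathbf x_t),\dots,f_K(\mathbf x_t)$, although their definition of the minimax risk fixes the randomizers before the features. The difference matters whenever features and labels are held by different parties, as when a publisher sees an advertisement's context and an advertiser sees the purchase. The feature may be too large to send, or it may be confidential itself. This leads to our question:

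> *How much must the user be told about the feature for the label set to stop mattering, and what is partial knowledge worth?*

### 1.1 Results and Techniques

In each round the learner sends the user a hint, which selects a randomizer from a fixed menu. The hint has at most $b$ bits and is $\lambda$-differentially private in the feature, where $b,\lambda\in[0,\infty]$. A scheme is *non-interactive* if the hint depends only on the current feature, and *interactive* if it may also depend on the past. Define
$$\beta=\max\{0,\min\{b-\log_2M,\ \lambda,\ M\}\},\qquad B=1+\beta e^{-\epsilon}+\frac{\beta^2}{M},\qquad \varphi=\frac{(e^\epsilon-1)^2}{e^\epsilon},$$
$$D=\begin{cases}M\log(1+K/B)&\text{for interactive schemes,}\\[1mm] \dfrac{MK}{K+B}\log K&\text{for non-interactive schemes.}\end{cases}$$

**Theorem 1 (Lower Bound).** *For all $K,M\ge2$, $T\ge1$, $\epsilon>0$, $b$ and $\lambda$, there is a class of size $K$ on $M$ labels for which every scheme has KL-risk $\Omega(\min\{T,\sqrt{DT/\varphi}\})$.*

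**Theorem 2 (Upper Bound).** *Let $T_0=D/\varphi$ if $\epsilon\le1$, and $T_0=(KMe^\epsilon)^6$ if $\epsilon>1$. For every class of size $K$ on $M$ labels and every $T\ge T_0$, some scheme has KL-risk $O(\sqrt{DT/\varphi})$.*

All hidden constants are absolute. For $\epsilon\le1$ we have $\varphi\asymp\epsilon^2$ and $B\asymp1+\beta$. The risk is then $\Theta(\sqrt{DT}/\epsilon)$, with $D$ of the following order.

| Hint | Non-interactive | Interactive |
|---|---|---|
| none, or $\beta\le1$ | $M\log K$ | $M\log K$ |
| $1\le\beta\le K$ | $M\log K$ | $M\log(1+K/\beta)$ |
| $\beta\ge K$ | $(MK/\beta)\log K$ | $MK/\beta$ |
| unrestricted | $\min\{K,M\}\log K$ | $M\log(1+K/M)$ |

We draw four conclusions, in which "worthless" means worth at most a constant factor.

1. **A risk independent of $M$ needs $\Omega(M)$ bits per user**, even for $K=2$. In particular, the upper bounds of Sima et al. must be read as bounds for users who know the feature.
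2. **The first $\log_2M$ bits are worthless.** This offset applies to length but not to leakage. Our optimal hints spend those bits on shared randomness.
3. **Interaction changes when hints start to pay.** Without it, nothing is gained until $B$ exceeds $K$. With it, $B=K$ already removes the factor $\log K$.
4. **Weaker label privacy devalues short hints.** If $e^\epsilon\ge\sqrt M$, then $B\asymp1+\beta^2/M$, so hints of up to $\sqrt M$ bits are worthless.

The lower bound bounds the information in a report by a quadratic form in the feature. It then uses a discrepancy argument to choose features that keep every form on the menu small. For the upper bound, the learner computes a good query from the feature and compresses it into a private hint. Interactive schemes concentrate these queries on the currently heaviest hypotheses.

### 1.2 Related Work

The closest work is Sima et al. (2024), whose algorithms operate in our non-interactive model with unrestricted hints. Ghazi et al. (2023) introduced *feature-oblivious* label privacy, in which the label holder sees no features. Chua et al. (2026) found the optimal rate for convex optimization under local label privacy. There a randomizer that ignores the feature is optimal in the worst case, in contrast with our problem. Acharya et al. (2020a) trade samples against bits of shared randomness in distribution testing, but those bits carry no information about the hypotheses. We know of no earlier trade-off between risk and the user's knowledge of the feature.

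The batch problem with known hypotheses is locally private hypothesis selection (Gopi et al., 2020; Pour et al., 2024; Kamath et al., 2025). That literature also treats misspecified data, which we do not. Chen and Rakhlin (2025) give general bounds for interactive LDP learning with freely chosen randomizers, with a gap that grows with $\log K$. Our unrestricted interactive rate has the same form as the minimax regret of bandits with expert advice (Kale, 2014; Chase et al., 2025).

We borrow several ideas:

- quadratic forms for private channels (Acharya et al., 2020b);
- the Gaussian-measure approach of Gluskin (1989) to the discrepancy theorem of Spencer (1985);
- Kashin representations (Lyubarskii and Vershynin, 2010), which Chen et al. (2020) used to compress private reports;
- local hashing (Wang et al., 2017) and tempered posteriors (Zhang, 2006).

The Gaussian rounding in Lemma 4 is the one behind the little Grothendieck theorem.

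**Summary of contributions.** (i) We introduce a model that measures what the user knows about the feature. (ii) We determine its minimax KL-risk up to constants, with and without interaction, at every privacy level. (iii) We do the same for the averaged TV-risk when $\epsilon\le1$.

## 2 Problem Setup and Preliminaries

Let $\mathcal Y=[M]$, and let $\mathcal D(\mathcal Y)$ be the set of distributions on $\mathcal Y$. For $v\in\mathbb R^M$ we write $v(A)=\sum_{y\in A}v[y]$. Logarithms are natural unless marked, and $c,C$ denote positive absolute constants that may change from line to line. The squared Hellinger distance is convex in each argument and satisfies
$$\mathsf h^2(P,Q)=1-\int\sqrt{dP\,dQ}\ \ge\ \frac14\int\frac{(dP-dQ)^2}{dP+dQ}.\tag{1}$$

**Definition 1.** A randomizer $\mathcal R$ on $\mathcal Y$ is *$\epsilon$-LDP* if $\Pr[\mathcal R(y)\in\cdot\,]\le e^\epsilon\Pr[\mathcal R(y')\in\cdot\,]$ for all $y,y'$. We write $\mathcal Rp$ for the law of $\mathcal R(Y)$ when $Y\sim p$.

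Besides textbook inequalities, we use two published results.

- **Gaussian correlation** (Royen, 2014). If $\mathsf G$ is the standard Gaussian measure on $\mathbb R^n$ and $\mathcal C,\mathcal C'$ are closed, convex and symmetric about the origin, then $\mathsf G(\mathcal C\cap\mathcal C')\ge\mathsf G(\mathcal C)\mathsf G(\mathcal C')$.
- **Lewis position** (Lewis, 1978). Every subspace of $\mathbb R^M$ of dimension $d\ge1$ can be written as $\{(\langle u_y,z\rangle)_{y\in[M]}:z\in\mathbb R^d\}$, where $\sum_{y:u_y\ne0}u_yu_y^\top/\|u_y\|_2=I_d$.

### 2.1 Problem Formulation

Let $\mathcal F=\{f_1,\dots,f_K\}$ with $f_j:\mathcal X\to\mathcal D(\mathcal Y)$. Before the game, a scheme fixes a set $\mathcal S$ of hints with $|\mathcal S|\le2^b$. For each round $t$ it also fixes a *menu* $(\mathcal R_{t,s})_{s\in\mathcal S}$ of $\epsilon$-LDP randomizers. Both may depend on $\mathcal F$.

Nature selects $f\in\mathcal F$. Write $H_t=(\mathbf x_u,S_u,\tilde Y_u)_{u\le t}$ for the history. Round $t$ proceeds as follows.

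1. Nature chooses $\mathbf x_t$, possibly depending on $H_{t-1}$, and shows it to the learner only.
2. The learner predicts $\hat p_t\in\mathcal D(\mathcal Y)$ and sends a hint $S_t\sim\Pi_t(\cdot\mid\mathbf x_t,H_{t-1})$.
3. The user draws $Y_t\sim f(\mathbf x_t)$ and reports $\tilde Y_t=\mathcal R_{t,S_t}(Y_t)$, using private coins.

The hint rule is *admissible* if $\Pi_t(\cdot\mid\mathbf x,H)\le e^\lambda\,\Pi_t(\cdot\mid\mathbf x',H)$ for all $\mathbf x,\mathbf x',H$. It is non-interactive if it ignores $H$. For either type of scheme, with admissible hints, we define
$$r_T^{\mathsf{KL}}(\mathcal F)=\inf_{\text{scheme}}\ \sup_{\text{Nature}}\ \mathbb E\sum_{t=1}^T\mathsf{KL}(f(\mathbf x_t),\hat p_t).$$
The averaged TV-risk $\bar r_T^{\mathsf{TV}}(\mathcal F)$ is defined in the same way from $\frac1T\sum_t|f(\mathbf x_t)-\hat p_t|_{\mathsf{TV}}$.

The case $b=0$ describes a user who is told nothing. When $b=\lambda=\infty$, the hint can be the feature itself. Conversely, a user who knows $\mathbf x_t$ can draw any non-interactive hint alone and append it to the report.

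## 3 An $\Omega(\sqrt{DT/\varphi})$ Lower Bound

Consider two hypotheses whose difference is a vector of random signs on rare labels. If the rare labels have total mass $a$, confusing the hypotheses costs $\Omega(a)$ per round. For $\epsilon\le1$, a user who knows the signs can convey about $\epsilon^2a^2$ nats. A user who does not know them conveys only about $\epsilon^2a^2/M$. The following theorem, which contains Theorem 1, quantifies the cases in between.

**Theorem 3.** *For all parameters there is a class $\mathcal F$ of size $K$ on $M$ labels such that*
$$\min\{r_T^{\mathsf{KL}}(\mathcal F),\ T\,\bar r_T^{\mathsf{TV}}(\mathcal F)\}\ \ge\ c\min\{T,\sqrt{DT/\varphi}\}.$$
*If the scheme is non-interactive, or if $b\ge2\log_2M$, Nature can choose all features in advance.*

*Sketch of Proof.* Each feature contains one perturbation vector $\xi_j$ per hypothesis. The information that a report carries about hypothesis $j$ is essentially $(\varphi a^2/M)\,\xi_j^\top\mathbf A\xi_j$, where $\mathbf A$ depends on the randomizer and has trace at most one. For any weights $\omega\in[0,1]^K$, Nature can keep the expectation of $\sum_j\omega_j\xi_j^\top\mathbf A\xi_j$ at $O(\|\omega\|_1+B)$, whatever hint rule is used. A union bound over the menu would charge for all $b$ bits. Gaussian correlation saves $\log_2M$ of them, because Nature only needs a set of features of measure $e^{-cM}$.

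Against an interactive learner, we stop each likelihood ratio when it reaches about $K/B$. Until then no hypothesis is heavy enough for the hint to help, and reaching that level takes about $\log(K/B)$ nats. Appendix A gives the full proof. ∎

## 4 Non-Interactive Hints via Tempered WMA

### 4.1 The tempered weighted majority algorithm

Our schemes use the same menu $(\mathcal R_s)_{s\in\mathcal S}$ in every round. For a law $\Pi$ on hints, put
$$\mathsf H_\Pi(p,q)=\mathbb E_{s\sim\Pi}\,\mathsf h^2(\mathcal R_sp,\mathcal R_sq).$$
This is linear in $\Pi$ and convex in $q$.

Write $p_{t,j}=f_j(\mathbf x_t)$ and $\tilde p_{t,j}=\mathcal R_{S_t}p_{t,j}$, and let $\Pi_t$ denote the law of the hint in round $t$. The learner runs the weighted majority algorithm (WMA) with learning rate $1/2$ on the log-loss of the reports. That is, it keeps the normalized weights
$$w_{t,j}\ \propto\ \prod_{u<t}\sqrt{\tilde p_{u,j}(\tilde Y_u)}.\tag{2}$$
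Let $f_{j^*}$ be the truth, and set
$$U_t=1/w_{t,j^*},\qquad\Delta_t=\sum_jw_{t,j}\,\mathsf H_{\Pi_t}(p_{t,j^*},p_{t,j}).$$

**Lemma 1.** *For every hint rule, every Nature and every $L>0$,*
$$\mathbb E\sum_{t=1}^T\min\{1,\sqrt{U_t/L}\}\,\Delta_t\le4\log(1+\sqrt{K/L}).$$
*In particular, $\mathbb E\sum_t\Delta_t\le6\log K$.*

*Proof.* By (2), $U_{t+1}=U_t\sum_jw_{t,j}\sqrt{\tilde p_{t,j}(\tilde Y_t)/\tilde p_{t,j^*}(\tilde Y_t)}$. Hence $\mathbb E[U_{t+1}\mid H_{t-1},\mathbf x_t]=U_t(1-\Delta_t)$. The function $\Psi(u)=\log(1+\sqrt{u/L})$ is nonnegative and concave, and $u\Psi'(u)\ge\frac14\min\{1,\sqrt{u/L}\}$. Therefore
$$\mathbb E[\Psi(U_{t+1})\mid H_{t-1},\mathbf x_t]\le\Psi(U_t)-\tfrac14\min\{1,\sqrt{U_t/L}\}\,\Delta_t.$$
Sum over $t$ and use $U_1=K$. For the last claim, take $L=1$ and note that $U_t\ge1$. ∎

### 4.2 Our scheme

**The randomizers.** For $A\subseteq\mathcal Y$, let $\mathcal R_A$ report the bit $\mathbb 1\{y\in A\}$, flipped with probability $1/(1+e^\epsilon)$.

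The *blind* randomizer $\mathcal R_\circ$ needs no hint. It sets $k=\lceil e^\epsilon\rceil$ and draws a uniformly random function $\psi:\mathcal Y\to[k]$. It reports $\psi$ together with a value in $[k]$ that is $e^\epsilon$ times as likely to be $\psi(y)$ as to be any other given value.

Both randomizers are $\epsilon$-LDP. We write $\Pi_\circ$ for the hint law that always selects $\mathcal R_\circ$.

**Lemma 2.** *For $p,q\in\mathcal D(\mathcal Y)$ and $v=p-q$,*
$$\mathsf h^2(\mathcal R_Ap,\mathcal R_Aq)\ge\frac{\varphi}{16}\cdot\frac{v(A)^2}{1+e^\epsilon(p+q)(A)},\qquad\mathsf H_{\Pi_\circ}(p,q)\ge\frac\varphi{64}\sum_y\frac{v[y]^2}{1+e^\epsilon(p+q)[y]}.$$

The proof is in Appendix B.

**Compressing a query.** The learner would like to estimate $\mathbb E\,g[Y_t]$ for a vector $g$ that depends on the feature. The next lemma shows that a hint retains a fraction $B/M$ of the value of this query.

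**Lemma 3.** *There is a menu of size at most $2^b$ containing $\mathcal R_\circ$, and there are hint laws $\Pi_g$ for $g\in\{0,\pm1\}^M$, such that $\Pi_g\le e^\lambda\Pi_{g'}$ for all $g,g'$ and*
$$\mathsf H_{\Pi_g}(p,q)\ge c\,\frac{\varphi B}{M}\langle g,p-q\rangle^2\qquad\text{whenever }(p+q)(\operatorname{supp}g)\le6e^{-\epsilon}.$$

*Sketch of Proof.* There are two constructions, corresponding to the terms $\beta e^{-\epsilon}$ and $\beta^2/M$ of $B$. The first describes all of $g$ coarsely, and the second describes about $\beta$ of its coordinates exactly. See Appendix C. ∎

**Choosing the query.** For $\epsilon\le1$ the condition in Lemma 3 always holds. For $\epsilon>1$ it confines queries to rare labels. Accordingly, set $\alpha=\infty$ if $\epsilon\le1$, and $\alpha=e^{-\epsilon}/M$ otherwise. Call $p$ and $q$ *close* if $\|p-q\|_\infty\le\alpha/K$.

For $\mu\in\mathcal D(\mathcal Y)$ and a close pair, define (with $0/0=0$)
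$$\mathsf N_\mu(p,q)=\sum_{y:\,q[y]\le\alpha}\frac{(p[y]-q[y])^2}{\mu[y]}.$$
For other pairs set $\mathsf N_\mu(p,q)=0$. Let $\mu_\circ$ be the uniform distribution on $\mathcal Y$.

**Lemma 4.** *(a) For all $p,q$, we have $\mathsf N_{\mu_\circ}(p,q)\le C\frac M\varphi\,\mathsf H_{\Pi_\circ}(p,q)$.*

*(b) Let $\mathcal P\subset\mathcal D(\mathcal Y)$ have $k\le K+1$ elements. There are a mixture $\Pi^{\mathcal P}$ of the laws $\Pi_g$ and distributions $\mu^{\mathcal P}_q$, $q\in\mathcal P$, such that*
$$\mathsf N_{\mu^{\mathcal P}_q}(p,q)\le C\,\frac{kM}{\varphi B}\,\mathsf H_{\Pi^{\mathcal P}}(p,q)\qquad\text{for all }p,q\in\mathcal P.$$

*Proof.* (a) If $p,q$ are close and $q[y]\le\alpha$, then $e^\epsilon(p+q)[y]\le6$. Now apply Lemma 2.

(b) Join the close pairs of $\mathcal P$ by edges, and let $\mathcal C$ be a connected component. Its diameter in $\|\cdot\|_\infty$ is at most $\alpha$. Put $\mathcal L=\{y:\min_{q\in\mathcal C}q[y]\le\alpha\}$. For $p,q\in\mathcal C$ we have $(p+q)(\mathcal L)\le\min\{2,4\alpha M\}\le6e^{-\epsilon}$.

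Let $V$ be the span of the vectors $(p-q)\mathbb 1_{\mathcal L}$ for $p,q\in\mathcal C$. Its dimension $d$ is at most $|\mathcal C|$. If $d=0$, take $g=0$ and $\mu=\mu_\circ$. Otherwise put $V$ in Lewis position and define
$$\mu[y]=\|u_y\|_2/d,\qquad g[y]=\operatorname{sign}\langle u_y,G\rangle,\qquad G\sim N(0,I_d).$$
Taking the trace in Lewis's identity shows that $\mu$ is a distribution. Also, $g$ is supported in $\mathcal L$.

For $v=(\langle u_y,z\rangle)_y\in V$, Lewis's identity gives
$$\sum_y\frac{v[y]^2}{\mu[y]}=d\|z\|_2^2,\qquad\mathbb E\big[\langle g,v\rangle\langle G,z\rangle\big]=\sqrt{\tfrac2\pi}\sum_{y:u_y\neq0}\frac{\langle u_y,z\rangle^2}{\|u_y\|_2}=\sqrt{\tfrac2\pi}\,\|z\|_2^2.$$
By Cauchy–Schwarz, $\mathbb E\langle g,v\rangle^2\ge\frac2\pi\|z\|_2^2$. Hence
$$\mathsf N_\mu(p,q)\le\tfrac\pi2|\mathcal C|\,\mathbb E\langle g,p-q\rangle^2\qquad\text{for }p,q\in\mathcal C.$$

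Set $\mu_q^{\mathcal P}=\mu$ for $q\in\mathcal C$. Let $\Pi^{\mathcal P}$ choose the component $\mathcal C$ with probability $|\mathcal C|/k$, draw its $g$, and then draw a hint from $\Pi_g$. Lemma 3 gives the claim for pairs in the same component. For all other pairs the left side is zero. ∎

**Smoothing the prediction.** Mixing a small amount of $\mu$ into a prediction lets $\mathsf N_\mu$ control the KL loss.

**Lemma 5.** *Let $0<\gamma\le1/2$, $\mu\ge\mu_\circ/2$ and $\hat p=(1-\gamma)q+\gamma\mu$. Then*
$$\mathsf{KL}(p,\hat p)\le4\gamma+\frac2\gamma\,\mathsf N_\mu(p,q)+\Gamma\,\mathsf H_{\Pi_\circ}(p,q),$$
*where $\Gamma=0$ if $\epsilon\le1$, and $\Gamma=C(KMe^\epsilon)^2\log(2M/\gamma)$ otherwise.*

*Proof.* Let $v=p-q$. Since $(q-\hat p)^2\le\gamma^2(q^2+\mu^2)$ coordinatewise, we have $\sum_y(q-\hat p)[y]^2/\hat p[y]\le\frac{\gamma^2}{1-\gamma}+\gamma\le2\gamma$. Thus
$$\mathsf{KL}(p,\hat p)\le\sum_y\frac{(p-\hat p)[y]^2}{\hat p[y]}\le4\gamma+2\sum_y\frac{v[y]^2}{\hat p[y]}.$$
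For a close pair, the labels with $q[y]\le\alpha$ contribute at most $2\mathsf N_\mu/\gamma$ to the last term. This settles the case $\epsilon\le1$.

Now let $\epsilon>1$, so that Lemma 2 gives $\|v\|_2^2\le C\,\mathsf H_{\Pi_\circ}(p,q)$. For a close pair, the remaining labels contribute at most $4\|v\|_2^2/\alpha$. For any other pair,
$$\mathsf{KL}(p,\hat p)\le\log(2M/\gamma)\le(K/\alpha)^2\|v\|_2^2\log(2M/\gamma).\qquad∎$$

**The learning algorithm.**

> **Algorithm 1 (non-interactive hints).** Set $\gamma=\frac12\sqrt{D/(\varphi T)}$. In round $t$:
> 1. Apply Lemma 4(b) to $\mathcal P=\{p_{t,1},\dots,p_{t,K}\}$, and set $\mu_{t,j}=\frac12\mu_\circ+\frac12\mu^{\mathcal P}_{p_{t,j}}$.
> 2. Predict $\hat p_t=\sum_jw_{t,j}\big((1-\gamma)p_{t,j}+\gamma\mu_{t,j}\big)$.
> 3. Send a hint from $\Pi_t=\frac12\Pi_\circ+\frac12\Pi^{\mathcal P}$, receive the report, and update the weights by (2).

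The hint law depends only on $\mathbf x_t$, and it is admissible by Lemma 3.

**Theorem 4.** *For $T\ge T_0$, Algorithm 1 has KL-risk at most $C\sqrt{DT/\varphi}$, with the non-interactive value of $D$.*

*Proof.* We have $1\le B\le3M$, so both values of $D$ lie in $[1/3,KM]$. Also $1\le\varphi\le e^\epsilon$ when $\epsilon>1$. Hence $T\ge T_0$ ensures $\gamma\le1/2$.

The two parts of Lemma 4 give
$$\mathsf N_{\mu_{t,j}}(p_{t,j^*},p_{t,j})\le C\,\frac M\varphi\min\Big\{1,\frac KB\Big\}\,\mathsf H_{\Pi_t}(p_{t,j^*},p_{t,j}).$$
Moreover $\mathsf H_{\Pi_\circ}\le2\mathsf H_{\Pi_t}$ and $\min\{1,K/B\}\le2K/(K+B)$. By convexity of $\mathsf{KL}$, Lemma 5 and Lemma 1, the risk is at most
$$4\gamma T+\frac{CD}{\varphi\gamma}+C\,\Gamma\log K.\tag{3}$$
The first two terms are $O(\sqrt{DT/\varphi})$, and the third vanishes for $\epsilon\le1$. For $\epsilon>1$, the assumption $KMe^\epsilon\le T^{1/6}$ makes the third term $O(T^{1/3}\log^2T)$, whereas $\sqrt{DT/\varphi}\ge T^{5/12}/2$. ∎

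## 5 Interactive Hints via Ranking

Algorithm 1 divides the hint among all $K$ hypotheses, including those that are already implausible. An interactive learner can favor the heaviest ones. It does not know the rank of the truth, so it serves a geometric sequence of ranks at once.

Let $k=\min\{K,B\}$. Put $k_i=16^{-i}k$, and call an integer $i\ge0$ a *level* if $k_i\ge1$. Let $\eta=1-\sum_i2^{-i-2}$, where the sum is over levels, so that $\eta\ge1/2$.

> **Algorithm 2 (interactive hints).** Set $\gamma=\frac12\sqrt{D/(\varphi T)}$. In round $t$:
> 1. Compute $\bar p_t=\sum_jw_{t,j}p_{t,j}$. For each level $i$, let $\mathcal P_i$ consist of $\bar p_t$ and the $p_{t,j}$ of the $\lfloor k_i\rfloor$ heaviest hypotheses.
> 2. Predict $\hat p_t=(1-\gamma)\bar p_t+\gamma\mu_t$, where $\mu_t=\eta\mu_\circ+\sum_i2^{-i-2}\mu^{\mathcal P_i}_{\bar p_t}$.
> 3. Send a hint from $\Pi_t=\eta\Pi_\circ+\sum_i2^{-i-2}\Pi^{\mathcal P_i}$, receive the report, and update the weights by (2).

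The mixing coefficients are fixed, so the hints are again admissible.

**Theorem 5.** *For $T\ge T_0$, Algorithm 2 has KL-risk at most $C\sqrt{DT/\varphi}$, with the interactive value of $D$.*

*Proof.* Put $L=B^2/k$ and $p=p_{t,j^*}$. We claim that
$$\mathsf N_{\mu_t}(p,\bar p_t)\le C\,\frac M\varphi\min\{1,\sqrt{U_t/L}\}\,\mathsf H_{\Pi_t}(p,\bar p_t).\tag{4}$$
If $U_t\ge L$, this follows from Lemma 4(a).

Suppose $U_t<L$. The rank $n$ of $j^*$ in the ordering by weight satisfies $n\le\min\{U_t,K\}$. It follows that $n\le k$, because either $k=K$ or $k=B=L$. Let $i$ be the last level with $k_i\ge n$. Then $p\in\mathcal P_i$, $|\mathcal P_i|\le2k_i$ and $k_i<16U_t$. Level $i$ has coefficient $2^{-i-2}$ in both $\mu_t$ and $\Pi_t$, so Lemma 4(b) gives
$$\mathsf N_{\mu_t}(p,\bar p_t)\le C\,\frac{4^ik_iM}{\varphi B}\,\mathsf H_{\Pi_t}(p,\bar p_t).$$
Since $4^ik_i=\sqrt{kk_i}\le4\sqrt{kU_t}=4B\sqrt{U_t/L}$, this proves (4).

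By convexity, $\mathsf H_{\Pi_t}(p,\bar p_t)\le\Delta_t$. Lemma 1 now yields
$$\mathbb E\sum_t\mathsf N_{\mu_t}(p_{t,j^*},\bar p_t)\le C\,\frac M\varphi\log\Big(1+\frac{\sqrt{Kk}}B\Big)\le\frac{CD}\varphi.$$
Also $\mathsf H_{\Pi_\circ}(p,\bar p_t)\le2\Delta_t$. Lemma 5 therefore gives (3), and we finish as in Theorem 4. ∎

Theorems 4 and 5 together prove Theorem 2.

## 6 Bounding Averaged TV-risk

Applying Pinsker's inequality to the KL-risk would give a rate of only $T^{-1/4}$. Our estimates bound total variation directly.

**Theorem 6.** *For $\epsilon\le1$ and every $T$, the supremum of $\bar r_T^{\mathsf{TV}}(\mathcal F)$ over classes of size $K$ on $M$ labels is*
$$\Theta\Big(\min\Big\{1,\ \frac1\epsilon\sqrt{\frac DT}\Big\}\Big).$$

*Proof.* The lower bound is in Theorem 3, and the upper bound is trivial for $T<T_0$. In the setting of Lemma 5 with $\epsilon\le1$, Cauchy–Schwarz gives
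$$|p-\hat p|_{\mathsf{TV}}\le\gamma+\tfrac12\sqrt{\mathsf N_\mu(p,q)}\le4\gamma+\tfrac2\gamma\mathsf N_\mu(p,q).$$
Total variation is convex, so the proofs of Theorems 4 and 5 apply to it unchanged. ∎

For non-interactive users who know the feature, this gives $O(\frac1\epsilon\sqrt{K\log K/T})$. Sima et al. (2024, Remark 1) asked whether $\tilde O(\frac1\epsilon\sqrt{K/T})$ is achievable, so the answer is yes.

**Remark 1.** Three questions remain open.

- For $\epsilon>1$ we have not determined the risk at horizons below $(KMe^\epsilon)^6$.
- For interactive schemes with $b<2\log_2M$, our Nature may adapt to past reports. We do not know whether this is needed.
- Our hard class has features of dimension $\Theta(KM)$. Structured classes can need much shorter hints, and we lack a class-by-class characterization.

## Appendix A: Proof of Theorem 3

**The hard class.** Let $m=\lfloor M/2\rfloor\ge M/3$. We use $2m$ of the labels, written $(i,\pm)$ with $i\in[m]$. A feature is $\mathbf x=(\sigma,\xi_1,\dots,\xi_K)$, where $\sigma\in\{\pm1\}^m$ and $\xi_j\in[-1,1]^m$. Put $\xi_0=0$. For a number $a\in(0,1/2]$ chosen below, and for $0\le j\le K$, define
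$$f_j(\mathbf x)[i,\pm]=\frac1m\Big(\frac12\pm\Big(\frac12-a\Big)\sigma_i\pm a\,\xi_j[i]\Big).$$
The class is $\{f_1,\dots,f_K\}$, and $f_0$ serves only as a reference.

The rare label $(i,-\sigma_i)$ has mass $\frac am(1-\sigma_i\xi_j[i])$. Let $\ell_j$ be either the KL loss or the TV loss of a prediction against $f_j(\mathbf x)$. Then
$$\ell_j+\ell_{j'}\ge\frac a{16m}\|\xi_j-\xi_{j'}\|_2^2.\tag{5}$$
For KL, use $\mathsf{KL}(p,\hat p)\ge\|\sqrt p-\sqrt{\hat p}\|_2^2$ and the triangle inequality, and keep only the rare labels. For TV, use $|f_j(\mathbf x)-f_{j'}(\mathbf x)|_{\mathsf{TV}}=\frac am\|\xi_j-\xi_{j'}\|_1$.

Define
$$\beta'=\max\{1,\min\{b,\lambda,M\}\},\qquad\delta=\begin{cases}1&\epsilon\le1,\\ e^{-\epsilon}+\beta'/M&\epsilon>1.\end{cases}$$
Since $\beta'\le1+\beta+\log_2M$, we have
$$\delta(1+\beta)\le CB.\tag{6}$$
If $\beta'<M$, then for every admissible hint rule and fixed history there is a distribution $\Pi^0$ with
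$$\Pi(\cdot\mid\mathbf x)\le e^{\beta'}\Pi^0\quad\text{for all }\mathbf x.\tag{7}$$
Indeed, take $\Pi^0$ uniform on $\mathcal S$ if $b\le\lambda$, and take the hint law at any fixed feature otherwise.

**The information in one report.**

**Lemma 6.** *For every $\epsilon$-LDP randomizer $\mathcal R$ there are a positive semidefinite matrix $\mathbf A$ and a function $\varrho(\sigma)\ge0$ such that, for all $\mathbf x$ and $j$,*
$$\mathsf{KL}(\mathcal Rf_j(\mathbf x),\mathcal Rf_0(\mathbf x))\le C\,\frac{\varphi a^2}M\big(\xi_j^\top\mathbf A\xi_j+\varrho(\sigma)\big).$$
*Here $\operatorname{tr}\mathbf A\le1$, $\|\mathbf A\|_{\rm op}\le\delta$, and $\mathbb E\varrho(\sigma)\le e^{-\beta'}$ for uniform $\sigma$. If $\beta'=M$, then $\varrho=0$.*

*Proof.* Let $q_z[y]$ be the density of $\mathcal R(y)$ at $z$ with respect to a common measure $dz$. Over the $2m$ labels, put
$$u_z=\max_yq_z[y],\qquad n_z=\sum_yq_z[y],\qquad d_z[i]=q_z[i,+]-q_z[i,-].$$
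Privacy gives $q_z[y]\ge e^{-\epsilon}u_z$. Hence $\int u_z\,dz\le e^\epsilon$, and the density $\tilde p_0$ of $\mathcal Rf_0(\mathbf x)$ satisfies $\tilde p_0(z)\ge e^{-\epsilon}u_z$. Also $\int n_z\,dz=2m$. The KL divergence is at most
$$\chi^2=\frac{a^2}{m^2}\int\frac{\langle d_z,\xi_j\rangle^2}{\tilde p_0(z)}\,dz.$$

If $\epsilon\le1$, then $|d_z[i]|\le\epsilon u_z$. In this case take $\varrho=0$ and $\mathbf A=(e\epsilon^2m)^{-1}\int d_zd_z^\top u_z^{-1}\,dz$.

Now let $\epsilon>1$, and put $k_z=n_z/u_z\le M$. We will use
$$\|d_z\|_2^2\le u_zn_z,\qquad\langle d_z,\xi\rangle^2\le n_z\sum_i(q_z[i,+]+q_z[i,-])\,\xi[i]^2.\tag{8}$$
Call $z$ *bad* if $\langle\sigma,d_z\rangle<-n_z/2$. For uniform $\sigma$, Hoeffding's inequality and (8) bound the probability of this by $e^{-k_z/8}$. If $z$ is not bad, then
$$\tilde p_0(z)\ge\frac1{2m}\sum_iq_z[i,\sigma_i]=\frac{n_z+\langle\sigma,d_z\rangle}{4m}\ge\frac{n_z}{8m}.$$
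For bad $z$ we use $\tilde p_0(z)\ge e^{-\epsilon}u_z$, and when $k_z>16\beta'$ we also use $\langle d_z,\xi_j\rangle^2\le n_z^2$. Altogether, $\chi^2\le\frac{e^\epsilon a^2}m(\xi_j^\top\mathbf A'\xi_j+\varrho'(\sigma))$, where
$$\mathbf A'=\int\Big(\frac8{e^\epsilon n_z}+\frac{\mathbb 1\{k_z\le16\beta'\}}{mu_z}\Big)d_zd_z^\top\,dz,\qquad\varrho'(\sigma)=\frac1m\int\mathbb 1\{k_z>16\beta',\ z\text{ bad}\}\,k_zn_z\,dz.$$
By (8), $\operatorname{tr}\mathbf A'\le8+2$ and $\|\mathbf A'\|_{\rm op}\le2(8e^{-\epsilon}+16\beta'/m)\le96\delta$. Moreover,
$$\mathbb E\varrho'\le2\sup_{k>16\beta'}ke^{-k/8}\le12e^{-\beta'},$$
and $\varrho'=0$ if $\beta'=M$. Take $\mathbf A=\mathbf A'/96$ and $\varrho=\varrho'/96$. ∎

**Choosing the features.** Let $\zeta,\zeta'$ be independent standard Gaussians conditioned on $[-1,1]$. Put $\kappa=-\log\mathbb Ee^{-(\zeta-\zeta')^2}$, a positive absolute constant.

**Lemma 7.** *Fix $\omega\in[0,1]^K$ and a menu, and let $(\mathbf A_s,\varrho_s)$ be given by Lemma 6. There is a law of $\mathbf x$ such that:*

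*(i) $\mathbb E\|\xi_j-\xi_{j'}\|_2^2\ge\kappa m/2$ for all distinct $j,j'\in[K]$;*

*(ii) for every admissible hint $S$,*
$$\mathbb E\sum_j\omega_j\big(\xi_j^\top\mathbf A_S\xi_j+\varrho_S(\sigma)\big)\le C(\|\omega\|_1+B).$$

*If $b\ge2\log_2M$, the law depends on neither $\omega$ nor the menu.*

*Proof.* Take $\sigma$ uniform and independent of $\xi=(\xi_1,\dots,\xi_K)$. By (7) and Lemma 6, $\mathbb E\varrho_S(\sigma)\le1$. Write $W_{\mathbf A}=\sum_j\omega_j\xi_j^\top\mathbf A\xi_j$. By (6), part (ii) follows once we show
$$\mathbb EW_{\mathbf A_S}\le C\big(\|\omega\|_1+\delta(1+\beta)\big).\tag{9}$$

Let $\mathbf A$ be positive semidefinite with $\operatorname{tr}\mathbf A\le1$ and $\|\mathbf A\|_{\rm op}\le\delta$. Under the standard Gaussian measure $\mathsf G$ on $\mathbb R^{Km}$, the variable $W_{\mathbf A}$ is a weighted sum of independent squared Gaussians. The weights lie in $[0,\delta]$ and total at most $\|\omega\|_1$. Since $(1-x/2)^{-1/2}\le e^{x/2}$ on $[0,1]$,
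$$\mathbb E\exp(W_{\mathbf A}/4\delta)\le\exp(\|\omega\|_1/2\delta).\tag{10}$$
Let $\nu_0$ be $\mathsf G$ conditioned on the cube $[-1,1]^{Km}$. Gaussian correlation gives $\nu_0(\mathcal C)\ge\mathsf G(\mathcal C)$ for closed symmetric convex $\mathcal C$. Applying this to the sublevel sets of $W_{\mathbf A}$ shows that (10) also holds under $\nu_0$.

*Case 1: $\beta'\le1+2\beta$.* This case includes $b\ge2\log_2M$. Draw $\xi$ from $\nu=\nu_0$. If $\beta'<M$, then (7), (10) and Jensen's inequality give
$$\mathbb EW_{\mathbf A_S}\le2\|\omega\|_1+4\delta\beta'.$$
If $\beta'=M$, then $\delta\ge1$. Let $\mathcal N$ be a $\frac14$-net of the unit sphere in $\mathbb R^m$ with $|\mathcal N|\le9^m$. Then
$$W_{\mathbf A_S}\le\Big\|\sum_j\omega_j\xi_j\xi_j^\top\Big\|_{\rm op}\le2\max_{u\in\mathcal N}W_{uu^\top}.$$
By (10), the right side has mean at most $4\|\omega\|_1+8\delta m\log9$. Either way, (9) holds.

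*Case 2: $\beta'>1+2\beta$.* Here $b-\log_2M$ must attain the minimum in the definition of $\beta$. So $|\mathcal S|\le M2^\beta\le3m2^\beta$. Put
$$x=\log(2+12\cdot2^\beta/\kappa),\qquad\mathcal C_s=\{\xi:W_{\mathbf A_s}\le2\|\omega\|_1+4\delta x\}.$$
By (10) and Markov's inequality, $\mathsf G(\mathcal C_s)\ge1-e^{-x}$. Repeated use of Gaussian correlation gives
$$\nu_0\Big(\bigcap_s\mathcal C_s\Big)\ge(1-e^{-x})^{|\mathcal S|}\ge\exp(-2|\mathcal S|e^{-x})\ge e^{-\kappa m/2}.$$
Draw $\xi$ from $\nu=\nu_0(\cdot\mid\bigcap_s\mathcal C_s)$. Since $x\le C(1+\beta)$, (9) holds.

In both cases $\nu\le e^{\kappa m/2}\nu_0$, and $\nu_0$ is a product measure. By Jensen's inequality,
$$\exp\big(-\mathbb E_\nu\|\xi_j-\xi_{j'}\|_2^2\big)\le e^{\kappa m/2}\,\mathbb E_{\nu_0}e^{-\|\xi_j-\xi_{j'}\|_2^2}=e^{-\kappa m/2}.$$
This proves (i). ∎

**Nature's strategy.** Fix a scheme. Let $\theta=3K/4$ in the non-interactive case, and $\theta=\max\{3/2,K/(2B)\}$ in the interactive case. In both cases $3/2\le\theta\le3K/4$.

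Let $\Lambda_{t,j}$ be the product, over the first $t$ rounds, of the likelihood ratios of the reports under $f_j$ against $f_0$. Let $\tau_j$ be the first $t$ with $\Lambda_{t,j}>\theta$, or $T$ if there is none.

Nature picks the true index $J$ uniformly from $[K]$. It draws $\mathbf x_t$ from the law of Lemma 7 for the menu of round $t$, with weights
$$\omega_{t,j}=\begin{cases}1&\text{in the non-interactive case,}\\ \mathbb 1\{\tau_j\ge t\}\,\Lambda_{t-1,j}/\theta&\text{in the interactive case.}\end{cases}$$
These weights lie in $[0,1]$ and are determined by $H_{t-1}$. In the two situations named in the theorem, the law of $\mathbf x_t$ does not depend on the history.

The rule for drawing features does not involve $J$. So if $P_j$ is the law of the history when labels follow $f_j$, then $\Lambda_{t,j}=dP_j/dP_0$ on $H_t$.

**The truth cannot be identified.** Let $X_{t,j}=\xi_j^\top\mathbf A_S\xi_j+\varrho_S(\sigma)$, evaluated at the feature, menu and hint of round $t$. The chain rule and Lemma 6 give
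$$\mathbb E_j\log\Lambda_{\tau_j,j}\le C\,\frac{\varphi a^2}M\sum_t\mathbb E_j\big[\mathbb 1\{\tau_j\ge t\}X_{t,j}\big].$$
We claim that
$$\sum_j\mathbb E_j\big[\mathbb 1\{\tau_j\ge t\}X_{t,j}\big]\le C(K+B).$$
In the non-interactive case, $(\mathbf x_t,S_t)$ has the same law under every $P_j$, so the claim follows from Lemma 7(ii). In the interactive case, a change of measure turns the sum into $\theta\,\mathbb E_0\sum_j\omega_{t,j}X_{t,j}$. Applying Lemma 7(ii) conditionally on $H_{t-1}$ bounds this by $C\theta(\mathbb E_0\|\omega_t\|_1+B)$. The claim follows, since $\theta\,\mathbb E_0\|\omega_t\|_1\le K$ and $\theta B\le\frac32(K+B)$.

The function $\phi(u)=\log u-1+1/u$ is nonnegative and increases on $[1,\infty)$. For $\theta\ge3/2$ it satisfies $\phi(\theta)\ge c\log(1+\theta)$. Since $\mathbb E_j[1/\Lambda_{\tau_j,j}]=1$,
$$\mathbb E_j\log\Lambda_{\tau_j,j}=\mathbb E_j\phi(\Lambda_{\tau_j,j})\ge c\log(1+\theta)\,P_j(\Lambda_{T,j}>\theta).$$
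Averaging over $j$ yields
$$\Pr[\Lambda_{T,J}>\theta]\le\frac{C\varphi a^2T\,(1+B/K)}{M\log(1+\theta)}\le\frac{C'\varphi a^2T}D.$$
In the non-interactive case, the last step uses $\log(1+\theta)\ge\frac12\log K$. In the interactive case with $K\ge B$, it uses $\log(1+\theta)\ge\frac12\log(1+K/B)$. With $K<B$, it uses $1+B/K\le2/\log(1+K/B)$.

Choose $a=c\min\{1,\sqrt{D/(\varphi T)}\}$, with $c$ small enough that this probability is at most $1/8$. Every estimate $\hat J$ computed from $H_T$ then satisfies
$$\Pr[\hat J=J]\le\frac18+\frac\theta K\sum_jP_0(\hat J=j)\le\frac78.\tag{11}$$

**From identification to risk.** Let $w$ be the posterior of $J$ given $H_{t-1}$. Given $H_{t-1}$, the feature $\mathbf x_t$ is independent of $J$. By (5) and Lemma 7(i), the conditional expected loss in round $t$ is
$$\frac12\sum_{j,j'}w_jw_{j'}\,\mathbb E[\ell_j+\ell_{j'}\mid H_{t-1}]\ \ge\ \frac{\kappa a}{64}\big(1-\|w\|_2^2\big)\ \ge\ \frac{\kappa a}{64}\big(1-\max_jw_j\big).$$
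By (11), $\mathbb E[1-\max_jw_j]\ge1/8$. The expected total loss is therefore at least $\kappa aT/512$, for either loss. ∎

## Appendix B: Proof of Lemma 2

The randomizer $\mathcal R_A$ outputs $1$ with probability $(1+(e^\epsilon-1)p(A))/(e^\epsilon+1)$. Keeping only this output in (1) gives
$$\mathsf h^2(\mathcal R_Ap,\mathcal R_Aq)\ge\frac{(e^\epsilon-1)^2}{4(e^\epsilon+1)}\cdot\frac{v(A)^2}{2+(e^\epsilon-1)(p+q)(A)},$$
which implies the first bound.

For $\mathcal R_\circ$, given $\psi$, the value $z$ has probability $(1+(e^\epsilon-1)p(\psi^{-1}(z)))/(e^\epsilon+k-1)$. Let $A=\psi^{-1}(1)$ and $r=p+q$. By (1), symmetry, and $k-1\le e^\epsilon$,
$$\mathsf H_{\Pi_\circ}(p,q)\ge\frac{k\varphi}8\,\mathbb E\,\frac{v(A)^2}{2+e^\epsilon r(A)}.$$
The variables $\zeta_y=\mathbb 1\{y\in A\}-1/k$ are independent and centered. They have variance $\varsigma=(k-1)/k^2$ and third moment at most $\varsigma$. Put
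$$u[y]=\frac{v[y]}{1+e^\epsilon r[y]},\qquad X=\sum_yu[y]\zeta_y,\qquad\Sigma=\langle u,v\rangle.$$
Then $\mathbb E[v(A)X]=\varsigma\Sigma$. Since $2+e^\epsilon r(A)\le4+e^\epsilon\sum_yr[y]\zeta_y$, we also have
$$\mathbb E\big[X^2(2+e^\epsilon r(A))\big]\le\varsigma\sum_yu[y]^2(4+e^\epsilon r[y])\le4\varsigma\Sigma.$$
By Cauchy–Schwarz, $\mathbb E[v(A)^2/(2+e^\epsilon r(A))]\ge\varsigma\Sigma/4$. As $k\varsigma\ge1/2$, the second bound follows. ∎

## Appendix C: Proof of Lemma 3

Write $v=p-q$. If $B\le33$, use the menu $\{\mathcal R_\circ\}$. Lemma 2 and Cauchy–Schwarz give
$$\mathsf H_{\Pi_\circ}(p,q)\ge\frac\varphi{448}\sum_{y\in\operatorname{supp}g}v[y]^2\ge\frac\varphi{448M}\langle g,v\rangle^2,$$
which suffices.

Assume now that $B>33$. Then $\beta>16$ and $B\le4\max\{\beta e^{-\epsilon},\beta^2/M\}$. Put $n=\lfloor\beta/2\rfloor$ and $\ell=\lceil M/n\rceil$, so that $\ell\le\min\{M/4,\,6M/\beta\}$. Arrange the labels in an $n\times\ell$ array, and set $g=v=0$ on unused cells.

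**Length and privacy.** Apart from the hint for $\mathcal R_\circ$, a hint is a pair $(r,s)$ that selects a randomizer $\mathcal R_A$. The index $r$ is uniform on a set of size at most $64\ell$ that does not depend on $g$. The vector $s\in\{\pm1\}^n$ is drawn as described below and is then, with probability $1/2$, replaced by a uniform vector.

The menu has size at most $1+64\ell\,2^n\le M2^{n+5}\le M2^\beta\le2^b$. Given $r$, every $s$ has probability at least $2^{-n-1}$. Hence $\Pi_g\le2^{n+1}\Pi_{g'}\le e^\lambda\Pi_{g'}$.

It remains to give one construction for each term of the maximum. We use whichever is better.

**Describing all coordinates coarsely.** Let $N=64\ell$. We first show that there are $a_1,\dots,a_N\in\{\pm1\}^\ell$ with
$$\frac1N\sum_r|\langle a_r,u\rangle|\ge\frac14\|u\|_2\qquad\text{for all }u\in\mathbb R^\ell.\tag{12}$$
Draw the $a_r$ independently and uniformly. Khintchine's inequality gives $\mathbb E|\langle a_1,u\rangle|\ge\|u\|_2/\sqrt3$. Symmetrization and contraction give
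$$\mathbb E\sup_{\|u\|_2=1}\Big(\mathbb E|\langle a_1,u\rangle|-\frac1N\sum_r|\langle a_r,u\rangle|\Big)\le2\,\mathbb E\Big\|\frac1N\sum_ra_r\Big\|_2\le2\sqrt{\frac\ell N}=\frac14.$$
Since $1/\sqrt3-1/4>1/4$, some choice satisfies (12), and we fix it.

The left side of (12) is the support function of the convex set $\{\frac1N\sum_rt_ra_r:|t_r|\le1\}$. This set therefore contains the Euclidean ball of radius $1/4$. So each row $g_i$ of $g$ has a representation
$$\frac{g_i}{4\sqrt\ell}=\frac1N\sum_rt_{i,r}a_r,\qquad|t_{i,r}|\le1.$$
Given $r\in[N]$, draw $s_i\in\{\pm1\}$ with mean $t_{i,r}$. The hint $(r,s)$ selects $A=\{(i,l):s_ia_r[l]=1\}$.

The entries of $v$ sum to zero, so $v(A)=\frac12\sum_{i,l}s_ia_r[l]\,v[i,l]$. Accounting for the uniform replacement, $\mathbb Ev(A)=\langle g,v\rangle/(16\sqrt\ell)$. Lemma 2 and Jensen's inequality give
$$\mathsf H_{\Pi_g}(p,q)\ge\frac\varphi{48e^\epsilon}\cdot\frac{\langle g,v\rangle^2}{256\,\ell}\ge c\,\frac\varphi M\,\beta e^{-\epsilon}\,\langle g,v\rangle^2.$$

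**Describing one column exactly.** Now $r\in[\ell]$ is a column, and the hint $(r,s)$ selects $A=\{(i,r):s_i=1\}$. The learner draws a uniform sign $\zeta$ and sets $s_i=1$ exactly when $g[i,r]=\zeta$.

Condition on the event that $s$ is not replaced, which has probability $1/2$. Then $A\subseteq\operatorname{supp}g$, so $1+e^\epsilon(p+q)(A)\le7$. Moreover, $\mathbb E[\zeta\,v(A)]=\langle g,v\rangle/(2\ell)$. Lemma 2 and Jensen's inequality give
$$\mathsf H_{\Pi_g}(p,q)\ge\frac12\cdot\frac\varphi{112}\cdot\frac{\langle g,v\rangle^2}{4\ell^2}\ge c\,\frac\varphi M\cdot\frac{\beta^2}M\,\langle g,v\rangle^2.\qquad∎$$
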